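\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{How Much More Data Can Hurt\\ Minimizers of the Empirical Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected risk of an empirical risk minimizer (ERM) can go up when its training set grows. This is known from examples, which leave open how large the effect can be and which hypothesis classes suffer from it. We show that, for bounded losses and classes of pseudo-dimension $d$, the largest possible increase between $n\ge d$ and $m\ge 2n$ samples is $d/\sqrt{mn}$, up to logarithmic factors. The upper bound holds for every distribution and every way of breaking ties. Doubling the data thus costs at most about $d/n$, even when the excess risk is of order $\sqrt{d/n}$. In binary classification, every ERM over every infinite VC class suffers increases of order $1/n$, so none of them is risk monotonic. Finally, if tie-breaking depends only on which hypotheses are tied, the VC classes with a monotonic ERM are exactly the histograms on a fixed partition.
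\end{abstract}

\section{Introduction}

A learning curve records a learner's expected risk as a function of the number of training samples. It is consulted to decide whether more data are worth collecting, usually on the understanding that they will at least do no harm. Loog, Viering, and Mey \cite{LVM} showed that this understanding fails for empirical risk minimization. For several standard losses and any sample size, they gave a distribution on which one more sample makes things worse. As the long-term aim, they named a full characterization of monotonic behavior. They also asked how it relates to the rates $1/n$ and $1/\sqrt n$ of PAC learning.

Later work has mostly repaired the problem by changing the learner. About the unmodified minimizer, little is known in general. Bousquet et al.\ \cite{BDKMMS} ask, for instance, whether doubling the training set protects a standard learner from deterioration. The only general bound we know of on the damage done by going from $n$ to $m$ samples is the excess risk itself, of order $\sqrt{d/m}$ for a class of dimension $d$. That would allow a learning curve to move up and down through the whole band that PAC theory leaves it.

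We show that this cannot happen. For $m\ge2n$, the largest possible increase is smaller by a factor $\sqrt{d/n}$, up to logarithms. On the other hand, increases at this smaller scale are unavoidable for practically every class of classifiers.

Section \ref{sec:rm} defines the quantity we study. Section \ref{sec:th} contains the main results: the upper bound, the matching lower bound, and the characterization of exact monotonicity. All of their proofs are in the appendix. Section \ref{sec:ex} works out two small examples, and Section \ref{sec:disc} discusses what remains open. We begin, in Section \ref{sec:rel}, with earlier work.

\section{Earlier Work and Its Relation to Ours}\label{sec:rel}

We first cover learning curves and then the techniques we build on.

\subsection{Monotonic and Nonmonotonic Learners}

Learning curves can rise when the sample size is near the dimension, known as peaking or double descent, and when training and test losses differ, known as dipping. Viering and Loog \cite{VL} review both. The examples of \cite{VML,LVM} have neither cause, and neither do ours.

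On the positive side, Pestov \cite{Pestov} constructed a universally consistent monotonic classifier, settling a question of Devroye et al.\ \cite{DGL}. Bousquet et al.\ \cite{BDKMMS} convert any classification learner into a monotonic one. Along the way, they prove that randomized ERM is monotonic on the class of cyclic label shifts of a single classifier. Mhammedi \cite{Mh} gives a wrapper for bounded losses that is monotonic with high probability, and in expectation up to a fast-rate term. These general constructions do not minimize the empirical risk. Sellke and Yin \cite{SY} do analyze an unmodified learner, and prove monotonicity of maximum likelihood in well-specified Gaussian and Gamma models.

Our results concern the unmodified minimizer over general classes, with no assumption on the distribution.

\subsection{Gaussian Approximation}

We compare the empirical risk with a Gaussian process. The method of smoothing a maximum by a softmax and exchanging summands one at a time follows Chatterjee \cite{Chat}; see also \cite{CCK}. Its classical error bounds are too large for our purpose. Rates near $n^{-1/2}$ for probabilities of rectangles under general covariances were recently obtained by Aronow and Lopatto \cite{AL}, Lopes and Masini \cite{LM}, and Chernozhukov et al.\ \cite{CCKK}. Lemma \ref{lem:gauss} is an estimate of the same kind for expected maxima. We use it as a tool and claim no priority for it, but we prove the form we need.

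Recovering the test risk by adding a multiple of it to the training objective is a known device, used for example by Montanari and Saeed \cite{MS}. Here we choose the multiple so that one sample size imitates another.

\section{Risk Monotonicity and Its Failure}\label{sec:rm}

\subsection{Preliminaries}

A training set $S_n=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $D$ on $\mathcal Z$. Given a class $\cH$ and a loss $\ell:\mathcal Z\times\cH\to[0,1]$, the risk and the empirical risk are
\[
R_D(h):=\E_{z\sim D}\,\ell(z,h),\qquad R_{S_n}(h):=\frac1n\sum_{i=1}^n\ell(z_i,h).
\]
An ERM is any learner $A$, possibly randomized, that always returns a minimizer of $R_{S_n}$ over $\cH$. Its choice among minimizers may depend on $n$ and on the sample in any way. We call an ERM \emph{oblivious} if the law of its output depends only on the set of minimizers. Minimum-norm solutions, fixed priority orders, and uniformly random choices are oblivious. The learning curve is
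\[
r_n:=\E\,R_D(A(S_n)).
\]

The pseudo-dimension of the problem is the VC dimension of the sets $\{(z,t):\ell(z,h)\ge t\}$, $h\in\cH$. By \emph{classification} we mean $\mathcal Z=\mathcal X\times\{\pm1\}$ with a nonempty $\cH\subseteq\{\pm1\}^{\mathcal X}$ and the zero-one loss. There, the pseudo-dimension equals the VC dimension of $\cH$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions. Under these, pseudo-dimension at most $d$ gives the standard bound \cite{vdVW}
\begin{equation}\label{eq:vc}
\E\sup_{h\in\cH}|R_{S_n}(h)-R_D(h)|\le C\sqrt{d/n}.
\end{equation}

\subsection{Degrees of Nonmonotonicity}

\begin{definition}[setback]
The setback of a learner $A$ between sample sizes $n<m$ is
\[
\Delta_A(n,m):=\sup_D\,(r_m-r_n).
\]
\end{definition}

The notions of \cite{LVM} concern the sign of this quantity. A learner is \emph{weakly monotonic} if there is an $N$ with $\Delta_A(n,n+1)\le0$ for all $n\ge N$. It is \emph{globally monotonic} if one can take $N=1$.

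\section{Theoretical Results}\label{sec:th}

We first bound the setback from above, then from below, and then ask when there is none.

\subsection{All Minimizers Almost Behave}

Write $R_{S_n}=R_D+G_n/\sqrt n$. Suppose for a moment that the noise $G_n$ were one and the same process $G$ for all $n$. The learner would then minimize $\sqrt n\,R_D+G$. Raising the weight on $R_D$ can never raise the value of $R_D$ at the minimizer, so the curve would be monotonic for every class. Nonmonotonicity therefore comes from the change in the law of $G_n$ with $n$. The following lemma limits that change.

\begin{lemma}\label{lem:gauss}
Let $X_1,\dots,X_n$ be i.i.d.\ centered random vectors in $[-1,1]^K$, and let $Y$ be a centered Gaussian vector with the covariance of $X_1$. For every $x\in\R^K$,
\[
\Big|\E\max_h\Big(x+\sum_{i=1}^nX_i\Big)_h-\E\max_h\big(x+\sqrt n\,Y\big)_h\Big|\le(7+3\ln n)\ln K .
\]
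\end{lemma}

\begin{theorem}\label{th:upper}
Let $A$ be any ERM and let $m>n$.
\begin{enumerate}
\item[(a)] If $\cH$ has $K$ elements, then
\[
\Delta_A(n,m)\le\frac{(28+12\ln n)\ln K}{\sqrt{mn}-n}.
\]
\item[(b)] If the pseudo-dimension is at most $d$, with $d\ge1$, then
\[
\Delta_A(n,m)\le\frac{C\,d\,\ln(em)\ln(en)}{\sqrt{mn}-n}.
\]
\end{enumerate}
\end{theorem}

For $m\ge2n$, the denominator is at least $\sqrt{mn}/4$. In particular,
\[
r_{2n}\le r_n+\frac{C\,d\ln^2(en)}{n}.
\]
This fast rate needs no realizability, margin condition, or convexity. The bound weakens as $m$ approaches $n$, but even then the setback is polynomially smaller than $1/\sqrt n$.

\begin{theorem}\label{th:all}
Under the conditions of Theorem \ref{th:upper}(b), for all $m>n$,
\[
\Delta_A(n,m)\le C\,d^{5/4}\ln^3(en)\,n^{-3/4}.
\]
\end{theorem}

\begin{remark}\label{rem:slack}
Theorems \ref{th:upper}(b) and \ref{th:all} also hold for learners that, given $k$ samples, minimize the empirical risk only to within $1/k$. For such learners, the exponent $3/4$ is optimal (Section \ref{sec:ex}).
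\end{remark}

\subsection{Minimizers that Cannot Behave}

The rest of this section is about classification. Our lower bounds must hold whatever the learner does with ties. They come from the following configuration.

\begin{definition}[corner]
Fix labels on a finite set $F\subseteq\mathcal X$, whose points we call pins. A corner is a pair of further points on which the hypotheses that agree with the pins take exactly three of the four label patterns. Disjoint corners $(u_1,v_1),\dots,(u_k,v_k)$ with the same labeled pins are independent if these hypotheses realize all $3^k$ combinations.
\end{definition}

Put $c_0:=1/20000$ and $C_0:=10^6$. We have not optimized these constants.

\begin{lemma}\label{lem:corner}
Suppose $\cH$ has $k$ independent corners with pins $F\ne\emptyset$. For every ERM, every $n\ge k|F|$, and every $m\ge C_0n$,
\[
\Delta_A(n,m)\ge\frac{c_0\,k}{\sqrt{mn}}-2\xi,\qquad \xi:=|F|\,e^{-n/(3|F|^2)}.
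\]
If all of $\cH$ agrees with the pins, the bound holds with $\xi=0$.
\end{lemma}

Very few classes have no corner.

\begin{definition}[parity and histogram classes]
$\cH$ is a parity class if there are an integer $d\ge0$, signs $s(x)$, and sets $I(x)\subseteq\{1,\dots,d\}$ such that
\[
\cH=\Big\{x\mapsto s(x)\prod_{i\in I(x)}a_i\ \Big|\ a\in\{\pm1\}^d\Big\}.
\]
It is a histogram class if this can be arranged with $|I(x)|\le1$ for all $x$.
\end{definition}

Up to the fixed relabeling $s$, a histogram class chooses one label freely on each of $d$ disjoint cells and has no choice elsewhere.

\begin{lemma}\label{lem:parity}
A class of VC dimension $d<\infty$ without corners is a parity class with $2^d$ elements. For any shattered set $\{b_1,\dots,b_d\}$, one can take $a_i=h(b_i)$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $A$ be any ERM and let $m\ge C_0n$.
\begin{enumerate}
\item[(a)] If $\cH$ is infinite and has finite VC dimension, there is a $\kappa>0$, depending only on $\cH$, such that for $n\ge1/\kappa$,
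\[
\Delta_A(n,m)\ge\frac{c_0}{\sqrt{mn}}-e^{-\kappa n}.
\]
\item[(b)] If $\cH$ consists of the linear classifiers on $\R^d$, which predict $+1$ exactly when $w^Tx+b>0$, then for $n\ge d$,
\[
\Delta_A(n,m)\ge\frac{c_0\,d}{\sqrt{mn}}-2e^{-n/3}.
\]
If the intercept is fixed at $b=-1$, the last term can be dropped.
\end{enumerate}
\end{theorem}

For each distribution used here, $\cH$ contains a Bayes classifier, so misspecification plays no part. Together with Theorem \ref{th:upper}, we obtain the size of the worst setback.

\begin{corollary}\label{cor}
Let $\Delta^*_d(n,m)$ be the supremum of $\Delta_A(n,m)$ over all problems of pseudo-dimension at most $d$ and all ERMs. For $m\ge2n$ and $n\ge d\ge1$,
\[
\frac{c\,d}{\sqrt{mn}}\le\Delta^*_d(n,m)\le\frac{C\,d\,\ln(em)\ln(en)}{\sqrt{mn}}.
\]
\end{corollary}

\subsection{The Classes that Do Behave}

\begin{theorem}\label{th:char}
Let $\cH$ be a class of classifiers with VC dimension $d<\infty$. If some ERM over $\cH$ is weakly monotonic, then $\cH$ is a parity class with $2^d$ elements. Moreover, the following are equivalent.
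\begin{enumerate}
\item[(i)] Some oblivious ERM over $\cH$ is weakly monotonic.
\item[(ii)] $\cH$ is a histogram class.
\item[(iii)] $\cH$ is finite and the ERM that breaks ties uniformly at random is globally monotonic.
\end{enumerate}
\end{theorem}

That (ii) implies (iii) is the known monotonicity of a majority vote with fair ties (cf.\ \cite{DGL,BDKMMS}). What is new is that there are no other cases. In particular, no way of breaking ties makes ERM monotonic for thresholds, intervals, halfspaces, or any other infinite PAC-learnable class.

\section{Two Small Examples}\label{sec:ex}

\paragraph{A fixed default label.} Take the linear classifiers with $b=-1$ and let $m\ge2n\ge2d$. Give each unit vector $e_j$ mass $\varepsilon=1/(4m)$, with label $+1$ three times out of four. Put the remaining mass at the origin. ERM holds a majority vote at each $e_j$, and we let it resolve ties in favor of $+1$. Its excess risk is $d\varepsilon/2$ times the probability that the labels seen at $e_1$ have a negative sum. With $n$ samples, this probability is at most $n\varepsilon/4\le1/32$. With $m$ samples, it is at least $m(\varepsilon/4)(1-\varepsilon)^{m-1}\ge3/64$. Hence
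\begin{equation}\label{eq:default}
r_m-r_n\ge\frac{d}{512\,m}.
\end{equation}
So the fair coin in Theorem \ref{th:char}(iii) matters. The same computation shows that memorization with a fixed default label, listed as monotonic in \cite{LVM}, is not monotonic when labels are noisy.

\paragraph{Nearly exact minimization.} Fix a large $n$. Let $z$ be uniform on $\{\pm1\}$, let $\cH=[-1,1]$, and let $\ell(z,h)=\frac12+\frac18(h^2/\sqrt n-2hz)$. The pseudo-dimension is at most $2$, and $R_D(h)=\frac12+h^2/(8\sqrt n)$. The exact minimizer $h_k$ on $k$ samples is $\sqrt n$ times the sample mean, clipped to $[-1,1]$. Since $|h_{n+1}-h_n|\le2/\sqrt n$, its expected risks at $n$ and $n+1$ differ by $O(1/n)$.

Whenever $\frac14\le|h_k|\le\frac12$, move $h_k$ by $n^{-1/4}$: towards $0$ if $k=n$, and away from $0$ if $k=n+1$. This costs $1/(8n)$ in empirical risk and changes the true risk by at least $n^{-3/4}/32$. By the central limit theorem, it happens with probability bounded away from zero. Thus $r_{n+1}-r_n\ge c\,n^{-3/4}$, as claimed in Remark \ref{rem:slack}.

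\section{Discussion and Conclusion}\label{sec:disc}

Loog et al.\ wondered whether agnostic learners should generally be expected to be nonmonotonic, and what the PAC rates have to do with it. For ERM in classification, the answer to the first question is yes: all infinite VC classes are affected. As to the second, both rates appear. The agnostic rate $\sqrt{d/n}$ bounds the height of the curve above its limit, while the realizable rate $d/n$ bounds, up to logarithms, how far it can climb when the data are doubled. This is compatible with peaking, which occurs at $n\approx d$, where $d/n$ is of order one.

Several questions remain. We do not know which logarithms in Corollary \ref{cor} are needed. For exact minimizers and fixed $d$, we only place the worst case of $\sup_{m>n}\Delta_A(n,m)$ between the orders $1/n$ and $n^{-3/4}$, up to logarithms. Theorem \ref{th:char} leaves open whether a parity class that is not a histogram class can be made monotonic by non-oblivious tie-breaking. As in \cite{LVM}, the distributions in our lower bounds depend on the sample sizes. Unbounded losses and penalties that vary with $n$ are not covered.

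\appendix
\section*{Proofs}

\subsection*{Lemma \ref{lem:gauss}}

We may assume $K\ge2$. Let $X$ be a copy of $X_1$, with covariance $\Sigma$. With $\beta=1/4$, put
\[
f(x):=\beta^{-1}\ln\sum_he^{\beta x_h},\qquad \pi_h(x):=e^{\beta(x_h-f(x))}.
\]
Then $f$ is convex, $\pi=\nabla f$ is a probability vector, and $0\le f(x)-\max_hx_h\le4\ln K$. Write $\partial_v$ for the derivative in direction $v$, and put $P_t\phi(x):=\E\,\phi(x+\sqrt t\,Y)$ and $\cL\phi:=\E\,\partial_X^2\phi$. These operators commute, and $\frac{d}{dt}P_t\phi=\frac12\cL P_t\phi$.

\paragraph{A bound on second derivatives.} For a tuple $I=(h_1,\dots,h_j)$, let $\psi_I:=\pi_{h_1}\cdots\pi_{h_j}$ and $\Psi_I:=P_t\psi_I$. We claim that, for all $x$ and $t>0$,
\begin{equation}\label{eq:key}
\E\sum_{I\in\{1,\dots,K\}^j}|\partial_X^2\Psi_I(x)|\le\frac{4j\ln K}{t}.
\end{equation}
Write $Y=\Sigma^{1/2}g$ with $g$ standard normal. Each $\psi_I$ is log-concave. Marginals of log-concave functions are log-concave \cite{Prek}, so $\Psi_I$ is log-concave too. Thus $\partial_v^2\Psi_I\le(\partial_v\Psi_I)^2/\Psi_I$. Since $\sum_I\Psi_I=1$, the numbers $\partial_v^2\Psi_I$ sum to zero, so their absolute values sum to twice their positive parts:
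\begin{equation}\label{eq:pos}
\sum_I|\partial_v^2\Psi_I|\le2\sum_I\frac{(\partial_v\Psi_I)^2}{\Psi_I}.
\end{equation}
Let $\mu:=\E[g\,\psi_I(x+\sqrt t\,Y)]/\Psi_I$. Gaussian integration by parts gives
\[
\E(\partial_X\Psi_I)^2=\|\Sigma^{1/2}\nabla\Psi_I\|^2=\Psi_I^2\|\mu\|^2/t.
\]
By Jensen's inequality and $\psi_I\le1$,
\[
e^{\|\mu\|^2}\le\E\big[e^{\mu^Tg}\psi_I(x+\sqrt t\,Y)\big]/\Psi_I\le e^{\|\mu\|^2/2}/\Psi_I,
\]
so $\|\mu\|^2\le2\ln(1/\Psi_I)$. The expectation of \eqref{eq:pos} at $v=X$ is therefore at most $4/t$ times the entropy of the probability vector $(\Psi_I)_I$. That entropy is at most $j\ln K$, which proves \eqref{eq:key}.

\paragraph{Adding one summand.} For $v\in[-1,1]^K$ and $\theta\in[0,1]$, let $b_h:=e^{\beta\theta(v_h-1)}$. Then $0\le1-b_h\le\rho:=1-e^{-1/2}$. A geometric series gives
\[
\partial_vf(x+\theta v)=\frac{\sum_h\pi_h(x)v_hb_h}{1-\sum_h\pi_h(x)(1-b_h)}=\sum_{j\ge1}\ \sum_{I\in\{1,\dots,K\}^j}\alpha_I\,\psi_I(x),
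\]
where $\alpha_I$ does not depend on $x$ and $|\alpha_I|\le\rho^{j-1}$. We may apply $\partial_v^2P_t$ term by term, because $|\partial_v^i\psi_I|\le Cj^2\psi_I$ for $i\le2$. By \eqref{eq:key},
\[
\E\sup_{\theta\in[0,1]}|\partial_X^3P_tf(x+\theta X)|\le\frac{4\ln K}{t}\sum_{j\ge1}j\rho^{j-1}=\frac{4e\ln K}{t}.
\]
For $k\ge1$, Taylor's theorem and $\E X=0$ now yield
\begin{equation}\label{eq:stepX}
\big|\E P_kf(x+X)-P_kf(x)-\tfrac12\cL P_kf(x)\big|\le\frac{2e\ln K}{3k}.
\end{equation}

\paragraph{Adding one Gaussian.} We have $\cL f=\frac\beta2\sum_{h,h'}\pi_h\pi_{h'}\E(X_h-X_{h'})^2$, a combination of the $\psi_{(h,h')}$ with coefficients in $[0,\frac12]$. By \eqref{eq:key} with $j=2$, $|\frac{d^2}{dt^2}P_tf|=\frac14|\cL P_t\cL f|\le(\ln K)/t$. Hence
\begin{equation}\label{eq:stepY}
\big|P_{k+1}f(x)-P_kf(x)-\tfrac12\cL P_kf(x)\big|\le\frac{\ln K}{2k}.
\end{equation}

\paragraph{Summing up.} By \eqref{eq:stepX} and \eqref{eq:stepY}, $|\E P_kf(x+X)-P_{k+1}f(x)|\le2.4(\ln K)/k$ for all $x$ and $k\ge1$. For $k=0$, both $\E f(x+X)$ and $\E f(x+Y)$ lie in $[f(x),f(x)+\frac18]$. This follows from Jensen's inequality, as $\E e^{\beta X_h}$ and $\E e^{\beta Y_h}$ are at most $e^{\beta^2/2}$. Replacing the summands one at a time, and then $f$ by the maximum, gives a total error of at most
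\[
\tfrac18+2.4(1+\ln n)\ln K+4\ln K\le(7+3\ln n)\ln K.\tag*{$\square$}
\]

\subsection*{Theorem \ref{th:upper}}

Fix $D$. For a sample size $k$ and $u\ge0$, let
\[
w_k(u):=\E\inf_{h\in\cH}\big[\sqrt k\,R_{S_k}(h)+(u-\sqrt k)R_D(h)\big].
\]
At $u=\sqrt k$, the infimum is attained by $A(S_k)$. Inserting $A(S_k)$ at any other $u$ gives
\begin{equation}\label{eq:tangent}
w_k(u)\le w_k(\sqrt k)+(u-\sqrt k)\,r_k.
\end{equation}
Use this with $(k,u)=(n,\sqrt m)$ and with $(k,u)=(m,\sqrt n)$, and add:
\begin{equation}\label{eq:cross}
(\sqrt m-\sqrt n)(r_m-r_n)\le\big[w_m(\sqrt m)-w_n(\sqrt m)\big]+\big[w_n(\sqrt n)-w_m(\sqrt n)\big].
\end{equation}

\paragraph{Part (a).} Let $G$ be a centered Gaussian vector with the covariance of $(\ell(z,h))_{h\in\cH}$, and put $w_\infty(u):=\E\min_h[uR_D(h)+G_h]$. Lemma \ref{lem:gauss}, with $X_{i,h}=R_D(h)-\ell(z_i,h)$ and $x_h=-\sqrt k\,uR_D(h)$, shows that for all $u$,
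\begin{equation}\label{eq:approx}
|w_k(u)-w_\infty(u)|\le\delta_k:=\frac{(7+3\ln k)\ln K}{\sqrt k}.
\end{equation}
As $\delta_k$ is nonincreasing in $k$, the right-hand side of \eqref{eq:cross} is at most $4\delta_n$. This is the claim.

\paragraph{Part (b).} We reduce to a finite class. Let $D'$ be the empirical distribution of $m^3$ independent draws from $D$. Call two hypotheses equivalent if their losses on these points agree after rounding down to multiples of $1/m$. Let $\cH'$ contain one representative of each equivalence class. Sauer's lemma, applied to the $m^4$ pairs of a point and a threshold, gives $|\cH'|\le K:=(m^4+1)^d$. Let $w'_k$ be defined as $w_k$, but for the random problem $(D',\cH')$. Then
\begin{equation}\label{eq:ghost}
|w_k(u)-\E w'_k(u)|\le C\sqrt{d/m}\qquad\text{for }k\le m,\ 0\le u\le2\sqrt m.
\end{equation}
To see this, we pass from $\E w'_k$ to $w_k$ in three steps.
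\begin{itemize}
\item Replacing $\cH'$ by $\cH$ changes the infimum by at most $(\sqrt k+|u-\sqrt k|)/m\le3/\sqrt m$.
\item Replacing $R_{D'}$ by $R_D$ costs at most $2\sqrt m\cdot C\sqrt{d/m^3}$ in expectation, by \eqref{eq:vc}.
\item A sample from $D'$ is obtained by drawing $k$ indices. Given that they are distinct, the sample has law $D^k$. They fail to be distinct with probability at most $1/m$, and the infimum varies by at most $\sqrt k$ over all samples. This costs at most $1/\sqrt m$.
\end{itemize}
By \eqref{eq:ghost}, and \eqref{eq:approx} applied to $(D',\cH')$, the right-hand side of \eqref{eq:cross} is at most $4\delta_n+C\sqrt{d/m}\le Cd\ln(em)\ln(en)/\sqrt n$.\hfill$\square$

\subsection*{Theorem \ref{th:all}}

For $m>2n$, Theorem \ref{th:upper}(b) gives the stronger bound $Cd\ln^2(en)/n$. So let $m\le2n$. Construct $(D',\cH')$ and $K$ as above, with $2n$ in place of $m$. Put $L:=\ln(Kn)$, so that $d\le L\le Cd\ln(en)$. We may assume $L\le n$, since otherwise the claim is trivial.

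Write $R$ for $R_{D'}$ and let $G$ be the Gaussian vector of the problem $(D',\cH')$. With $\beta:=\sqrt n$, define
\[
v(u):=-\beta^{-1}\,\E\ln\sum_{h\in\cH'}e^{-\beta(uR(h)+G_h)},
\]
where the expectation includes $D'$. The soft minimum is within $(\ln K)/\beta$ of the minimum. By \eqref{eq:approx} and \eqref{eq:ghost}, for $n\le k\le2n$ and $0\le u\le2\sqrt{2n}$,
\[
|w_k(u)-v(u)|\le\delta:=CL\ln(en)/\sqrt n.
\]

Let $\pi$ be the probability vector with $\pi_h\propto e^{-\beta(uR(h)+G_h)}$. Then $-v''(u)=\beta\,\E\Var_\pi(R)\ge0$. Up to a term that does not depend on $h$, $uR(h)$ equals $-G_h-\beta^{-1}\ln\pi_h$. Also $\sum_h\pi_h\ln^2\pi_h\le CL^2$, as one sees by splitting the sum at $\pi_h=K^{-2}$. Therefore
\begin{equation}\label{eq:curv}
-v''(u)\le\frac{2}{u^2}\Big(\beta\,\E\Var_\pi(G)+\frac{CL^2}{\beta}\Big).
\end{equation}
Condition on $D'$ and let $\sigma_{hh'}^2\le1$ be the variance of $G_h-G_{h'}$. Gaussian integration by parts gives
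\[
\frac\beta2\,\E\sum_{h,h'}\pi_h\pi_{h'}\sigma_{hh'}^2=-\E\sum_h\pi_hG_h\le\E\max_h(-G_h)\le\sqrt{2L}.
\]
The positive part of $(G_h-G_{h'})^2-8L\sigma_{hh'}^2$ has expectation at most $Ce^{-2L}=C/(Kn)^2$. Hence
\[
\beta\,\E\Var_\pi(G)=\frac\beta2\,\E\sum_{h,h'}\pi_h\pi_{h'}(G_h-G_{h'})^2\le CL^{3/2}.
\]
As $L\le n$, \eqref{eq:curv} becomes $|v''(u)|\le CL^{3/2}/n$ for $u\ge\sqrt n/2$.

Finally, apply \eqref{eq:tangent} at $u=\sqrt k\pm s$ with $s:=\frac12(n/L)^{1/4}\le\sqrt n/2$. This places $r_k$ between two difference quotients of $w_k$. So, for $n\le k\le2n$,
\[
|r_k-v'(\sqrt k)|\le\frac{2\delta}{s}+\frac{CsL^{3/2}}{n}\le CL^{5/4}\ln(en)\,n^{-3/4}.
\]
Since $v'$ is nonincreasing, the theorem follows.

For the learners of Remark \ref{rem:slack}, the right-hand side of \eqref{eq:tangent} gains a term $1/\sqrt k$. Both here and in Theorem \ref{th:upper}(b), it is absorbed by the constants.\hfill$\square$

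\subsection*{Lemma \ref{lem:corner}}

After swapping the two labels at some points, we may assume that the pattern missing from each corner is $(-1,-1)$. Put $\varepsilon:=1/(100n)$ and $\eta:=1/(500\sqrt{mn})\le\varepsilon$. For $\tau\in\{\pm1\}^k$, define $D_\tau$ as follows.
\begin{itemize}
\item The example $(u_j,\pm1)$ has mass $(\varepsilon\pm\tau_j\eta)/2$.
\item If $\tau_j=-1$, the point $v_j$ has mass $\varepsilon$ and a fair label. If $\tau_j=+1$, it has no mass.
\item The remaining mass is spread evenly over the pins, with their fixed labels.
\end{itemize}
Up to a term that does not depend on $h$, the risk is
\begin{equation}\label{eq:riskcorner}
\eta\sum_{j=1}^k\tau_j\,\mathbf 1[h(u_j)=-1]+(\text{mass of the pins that $h$ misclassifies}).
\end{equation}

Suppose every pin occurs in the sample more often than all corner points together. Then every minimizer agrees with the pins and, by independence, is optimal on each corner separately. The mass of a pin exceeds that of all corners together by at least $0.96/|F|$. By Hoeffding's inequality, the event therefore fails with probability at most $\xi$, at both sample sizes. If all of $\cH$ agrees with the pins, the event is not needed.

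Fix $j$ and all coordinates of $\tau$ except $\tau_j$. Let $q_l^\pm$ be the probability that $A(S_l)(u_j)=-1$ when $\tau_j=\pm1$. The two distributions are within $2\varepsilon$ in total variation, so
\[
q_n^+-q_n^-\le2n\varepsilon=0.02.
\]

Now take $m$ samples, and let $U$ and $V$ be the sums of the labels seen at $u_j$ and $v_j$. Compared with $(+1,+1)$, the pattern $(-1,+1)$ makes $U$ more training errors and $(+1,-1)$ makes $V$ more. When $\tau_j=+1$ we have $V=0$. Thus, under the respective distributions,
\[
q_m^+\ge P(U<0)-\xi,\qquad q_m^-\le P(U\le\min(0,V))+\xi.
\]
Making the label at $u_j$ fair changes these probabilities by at most $\sqrt{m\eta^2/(2\varepsilon)}<0.015$, by Pinsker's inequality.

With fair labels, $U$ and $U-V$ are simple random walks with a binomial number $M$ of steps, where $\E M\ge m\varepsilon$. Each vanishes with probability at most $\E(1+M)^{-1/2}\le(m\varepsilon)^{-1/2}\le0.01$. In particular, $P(U<0)\ge0.495$. When $\tau_j=-1$, the law of $(U,V)$ is invariant under sign changes and under exchange of the coordinates, so
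\[
P(U<\min(0,V))\le\tfrac12P(\min(U,V)<0)\le\tfrac38.
\]
Ties add at most $0.02$ to this. Altogether, $q_m^+\ge0.48-\xi$ and $q_m^-\le0.41+\xi$.

Average \eqref{eq:riskcorner} over a uniformly random $\tau$. The pins contribute at most $\xi$ at size $n$ and at least $0$ at size $m$. So the average of $r_m-r_n$ is at least
\[
\frac{k\eta}{2}(0.07-2\xi-0.02)-\xi\ge\frac{k\eta}{40}-2\xi=\frac{c_0k}{\sqrt{mn}}-2\xi.
\]
Some $D_\tau$ attains at least the average.\hfill$\square$

\subsection*{Lemma \ref{lem:parity}}

The statement is close to the fact that binary almost affine codes are affine \cite{SA}; we argue directly. Let $B=\{b_1,\dots,b_d\}$ be shattered and let $x\notin B$. Call a labeling of $B$ open if $\cH$ extends it with both labels at $x$. If an open and a non-open labeling differed only at $b_i$, pinning $B\setminus\{b_i\}$ would make $(b_i,x)$ a corner. So all labelings are open or none is. As $B\cup\{x\}$ is not shattered, none is. Hence $h(x)=\phi(h(b_1),\dots,h(b_d))$ for some function $\phi$.

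Suppose that flipping coordinate $j$ changes $\phi$ at a labeling $a$, but not at the labeling obtained from $a$ by flipping some coordinate $i\ne j$. Pin $B\setminus\{b_i,b_j\}$ according to $a$. Then both labels occur at $x$ for one label of $b_i$, and only one occurs for the other. So $(b_i,x)$ is a corner, which is excluded. It follows that each coordinate either always or never changes $\phi$. Thus $\phi$ is a signed product of coordinates.\hfill$\square$

\subsection*{Theorem \ref{th:lower} and Corollary \ref{cor}}

For (a), take any point $x$ and a label $y$ for which $\{h\in\cH:h(x)=y\}$ is infinite. By Lemma \ref{lem:parity}, this subclass has a corner. Adding $(x,y)$ to its pins gives a corner of $\cH$ with $F\ne\emptyset$. Apply Lemma \ref{lem:corner} with $k=1$.

For (b), pin the origin to $-1$, which means $b\le0$. Then $h(e_j)=+1$ implies $h(2e_j)=+1$. With $b=-1$, the choice of $w_j$ realizes each of the other three patterns on $(e_j,2e_j)$. So these pairs are $d$ independent corners, and Lemma \ref{lem:corner} applies with $|F|=1$. If $b=-1$ is fixed, every hypothesis agrees with the pin.

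The class with $b=-1$ has VC dimension $d$. The lower bound of the corollary thus follows from (b) for $m\ge C_0n$, and from \eqref{eq:default} for $2n\le m<C_0n$. The upper bound is Theorem \ref{th:upper}(b).\hfill$\square$

\subsection*{Theorem \ref{th:char}}

\paragraph{A weakly monotonic ERM excludes corners.} Let $A$ be monotonic from $N$ on. A corner with $F\ne\emptyset$ contradicts Lemma \ref{lem:corner}, with $m=C_0n$ and $n$ large. So consider a corner $(u,v)$ without pins, with missing pattern $(-1,-1)$. We use that a monotonic learner cannot drift when all hypotheses are equally good. A similar observation about reinforcement rules appears in \cite{BMS}.

For $b\in(0,1)$ and small $|\eta|$, give $(u,\pm1)$ mass $(1-b\pm\eta)/2$ and $(v,\pm1)$ mass $b/2$. Then $r_n=\frac{1-\eta}2+\eta\,q_n(b,\eta)$, where $q_n(b,\eta)$ is the probability that $A(S_n)(u)=-1$. This probability is a polynomial in $(b,\eta)$. For $n\ge N$, we have $\eta(q_{n+1}-q_n)\le0$ for both signs of $\eta$. Hence $q_n(b,0)=q_N(b,0)$ for all $n\ge N$.

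As before, $u$ is labeled $-1$ if the label sums satisfy $U<\min(0,V)$, and only if $U\le\min(0,V)$. Letting $n\to\infty$, the central limit theorem gives
\[
q_N(b,0)=P\big(\sqrt{1-b}\,g_1<\min(0,\sqrt b\,g_2)\big)=\frac12-\frac{\arcsin\sqrt b}{2\pi}
\]
for independent standard normal $g_1,g_2$. This is not a polynomial in $b$. So $\cH$ has no corner, and Lemma \ref{lem:parity} gives the first claim.

\paragraph{(i) implies (ii).} Take the representation of Lemma \ref{lem:parity} and suppose that some $I(x)$ contains two indices $i,j$. Pin the points $b_l$ with $l\ne i,j$. On $b_i,b_j,x$, there remain exactly the four patterns of one parity. After swapping labels, these are the patterns with an odd number of labels $-1$.

Call the three points $u,v,w$. A hypothesis \emph{rejects} one of them if it agrees with the pins and labels only that one of the three $-1$. Let $t_v$ be the probability that $A$ rejects $u$ when the minimizers are the hypotheses rejecting $u$ or $v$. Define $t_w$ likewise, and $t_0$ for the three-way tie. These numbers are well defined because $A$ is oblivious. Name the points so that $t_0\le1/3$.

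Let $s\to\infty$, and put $\lambda:=s^{1/10}$ and $\eta:=\pm1/s$. Assign the weights
\[
(u,-1):\ \tfrac s2,\qquad(u,+1):\ \tfrac s2+\lambda+\eta,\qquad(v,+1):\ \lambda,\qquad(w,+1):\ \lambda,
\]
and weight $2s$ to each labeled pin. Let $T$ be the total weight, and normalize to obtain $D$. Draw a sample whose size is Poisson with mean $\gamma T$, for $\gamma\in\{1,4\}$. The examples then have independent Poisson counts, with means $\gamma$ times their weights. By weak monotonicity, the expected risk for $\gamma=4$ exceeds that for $\gamma=1$ by at most $P(\mathrm{Poisson}(T)<N)=O(e^{-\lambda})$.

Outside an event of probability $O(e^{-\lambda})$, each pin is seen more often than $u,v,w$ together, and $v$ is seen at least once. Every minimizer then rejects a point, namely one with the smallest label sum. Rejecting $v$ and rejecting $w$ carry the same risk, and rejecting $u$ carries $\eta/T$ more. Writing $q_\gamma$ for the probability of rejecting $u$, we get $\eta(q_4-q_1)\le O(Te^{-\lambda})$. Setting $\eta$ to $0$ changes $q_\gamma$ by $O(1/s)$. Let $q(s,\lambda)$ be the value of $q_1$ at $\eta=0$. Using both signs of $\eta$, we conclude that
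\begin{equation}\label{eq:flat}
q(4s,4\lambda)-q(s,\lambda)=O(1/s).
\end{equation}

We now compute $q$. The label sums at $u,v,w$ are distributed as $W+N_u$, $N_v$, and $N_w$. Here $N_u,N_v,N_w$ are Poisson with mean $\lambda$, $W$ is the difference of two Poisson variables with mean $s/2$, and all are independent. Put $J:=\min(N_v,N_w)-N_u$. Outside the exceptional event, $u$ is rejected if $W<J$ and is not if $W>J$. If $W=J$, it is rejected with probability $t_v$, $t_w$, or $t_0$, according as $N_v<N_w$, $N_v>N_w$, or $N_v=N_w$.

Fourier inversion gives, uniformly in the integer $l$,
\[
P(W=l)=\frac1\pi\int_0^\pi\cos(l\omega)\,e^{-s(1-\cos\omega)}\,d\omega=\frac1{\sqrt{2\pi s}}+O\big((1+l^2)s^{-3/2}\big).
\]
By symmetry of $W$, it follows that $P(W<l)=\frac12+(l-\frac12)/\sqrt{2\pi s}+O((1+|l|^3)s^{-3/2})$. With $\theta:=(t_v+t_w-1)/2$, we obtain
\[
q(s,\lambda)=\frac12+\frac{\E J+\theta+(t_0-\frac12-\theta)P(N_v=N_w)}{\sqrt{2\pi s}}+O(\lambda^3s^{-3/2}).
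\]
In terms of modified Bessel functions, $P(N_v-N_w=l)=e^{-2\lambda}I_l(2\lambda)$. We use the recurrence $2lI_l(y)=y(I_{l-1}(y)-I_{l+1}(y))$ and, for fixed $l$, the expansion $\sqrt{2\pi y}\,e^{-y}I_l(y)=1-\frac{4l^2-1}{8y}+O(y^{-2})$. They give
\begin{align*}
P(N_v=N_w)&=\frac1{2\sqrt{\pi\lambda}}+O(\lambda^{-3/2}),\\
\E J=-\tfrac12\E|N_v-N_w|&=-\lambda e^{-2\lambda}\big(I_0(2\lambda)+I_1(2\lambda)\big)\\
&=-\sqrt{\frac\lambda\pi}+\frac1{16\sqrt{\pi\lambda}}+O(\lambda^{-3/2}).
\end{align*}
Therefore
\[
q(s,\lambda)=\frac12-\frac1{\sqrt2\,\pi}\sqrt{\frac\lambda s}+\frac\theta{\sqrt{2\pi s}}+\frac{t_0-\frac38-\theta}{2\sqrt2\,\pi\sqrt{s\lambda}}+o\Big(\frac1{\sqrt{s\lambda}}\Big),
\]
and the same expansion holds at $(4s,4\lambda)$. The first two terms cancel in \eqref{eq:flat}. If $\theta\ne0$, the difference has exact order $s^{-1/2}$. If $\theta=0$, it has exact order $s^{-11/20}$, because $t_0\le\frac13<\frac38$. Either case contradicts \eqref{eq:flat}. So $|I(x)|\le1$ for all $x$.

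\paragraph{(ii) implies (iii).} Consider a nonempty cell $\{x:I(x)=\{i\}\}$. Let $V_n$ be the sum of $y\,s(x)$ over the training examples in it. Let $\alpha_\pm$ be the probability that an example contributes $\pm1$ to this sum. The learner sets $a_i=\sgn V_n$, and tosses a fair coin if $V_n=0$. The cell therefore contributes $\frac12(\alpha_++\alpha_-)-\frac12(\alpha_+-\alpha_-)\E\sgn V_n$ to $r_n$. Conditioning on $V_n$ gives
\[
\E\sgn V_{n+1}-\E\sgn V_n=(\alpha_+-\alpha_-)P(V_n=0)+\alpha_+P(V_n=-1)-\alpha_-P(V_n=1).
\]
The last two terms cancel, as one sees by negating all steps. So the contribution of the cell drops by $\frac12(\alpha_+-\alpha_-)^2P(V_n=0)\ge0$. Points with $I(x)=\emptyset$ contribute a constant.

Finally, (iii) implies (i), since uniform tie-breaking is oblivious.\hfill$\square$

\end{document}
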